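# How $L_qL_p$ Margins Vary with $p$, and the Price of Not Knowing $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set has an $L_qL_p$ margin for every pair of dual norms, and we study these margins together. We characterize the possible curves of maximum margin against $p$, within a factor of 6 in every dimension $d$. The curves can have $\Theta(\log d)$ peaks, and the values of $p$ at which the $L_qL_p$ SVM learns quickly can be prescribed almost at will. Nevertheless, one explicit kernel serves all $1<p<\infty$ at once: it turns an $L_qL_p$ margin $\gamma$ into a Euclidean margin of at least $\gamma^{\max(p,q)/2}/(4(p\ln d)^{1/4})$. This is optimal up to a constant, even when $p$ is confined to a fixed short interval. For unrestricted learners, an unknown $p$ costs $\Theta(\log\log d)$ examples.

## 1 INTRODUCTION

Before maximizing a margin, one has to decide how to measure it. For a set $S$ of labeled examples in $\mathbb R^d$ and exponents with $1/p+1/q=1$, the best $L_qL_p$ margin is

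$$\Gamma_S(1/p)=\max_{w\ne0}\ \inf_{(x,y)\in S}\frac{y\,(w\cdot x)}{\|w\|_q\|x\|_p}.$$

Balcan and Berlind (2014) showed that the choice of $p$ matters. They proved a generalization bound for each finite $p$, constructed problems that favor $p=1$, and plotted test error against $p$. Their bound treats $p$ as given, while their plots treat it as a variable. This raises two questions. Which shapes can such curves take? And what does a learner lose by not knowing the right $p$?

We answer the first question completely for margins. Write $\Gamma_S(t)=d^{-g(t)}$. Comparing norms shows that the slope of $g$ lies in $[-1,1]$. We prove one further restriction: the slope never falls more than 1 below any of its earlier values. Every nonnegative $g$ obeying these two rules occurs, up to a factor of 6 in the margin. We then show that the error of the $L_qL_p$ SVM can follow the margin curve. It can be small on any prescribed set of exponents in $(1,\infty)$ and large away from that set.

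Since margin curves can have $\Theta(\log d)$ separate peaks, there appear to be $\Theta(\log d)$ different notions of margin. One might expect a single representation that serves all of them to lose this factor in the squared margin. Our main result is that the true loss is $\Theta(\sqrt{\log d})$. We represent an example by the whole path of its feature vectors as $p$ varies. The energy of this path is controlled by an entropy, which is at most $\ln d$, and a Sobolev inequality then gives the bound. A matching lower bound holds for every kernel. The same construction shows that dimension-independent learning becomes impossible once $p$ is unknown.

### Related Work

Margins in one fixed norm are well understood through mistake bounds (Grove et al., 2001) and shattering dimensions (Gurvits, 2001; Mendelson and Schechtman, 2004; Ashlagi et al., 2026; Ivanov et al., 2026). Separations between norms include that of Kivinen et al. (1997) for Winnow against Perceptron, and the covering number separation of Balcan and Berlind (2014) for $p=1$ against $p>1$. Kloft and Blanchard (2012) compare risk bounds for multiple kernel learning and argue that any exponent can be best. We know of no earlier characterization of margin curves.

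The standard way to adapt to $p$ is to combine $O(\log d)$ learners on a grid of exponents (Foster et al., 2017; Cutkosky, 2019). The upper bound in our Theorem 6 is this argument. Summing one kernel per grid point loses $(\log d)^{1/2}$ in the margin, which we improve to $(\log d)^{1/4}$. We are not aware of previous lower bounds for adapting to $p$. The margins achievable by arbitrary embeddings were studied by Ben-David et al. (2002) and Forster et al. (2003). Kothari and Livni (2019) construct a kernel that is universal for a different family, with a loss polynomial in $d$.

Our construction uses several known ideas. Fourier features for homogeneous additive kernels appear in Hein and Bousquet (2005) and Vedaldi and Zisserman (2012). For fixed $p$, the exponent $\max(p,q)/2$ is the one suggested by Riesz–Thorin interpolation (see Pisier, 2010), and related exponents govern the communication cost of inner products (Andoni et al., 2022). The identity between entropy and Fisher information in Lemma 4 is classical in statistical mechanics. Štefankovič et al. (2009) obtain a similar square-root saving for cooling schedules from convexity of the log-partition function.

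## 2 PRELIMINARIES

Throughout, $d\ge3$, the exponents $p,q\in[1,\infty]$ are dual, and

$$t=1/p,\qquad r=\max(p,q).$$

A *data set* $S$ is a nonempty, possibly infinite, set of pairs $(x,y)$ with $x\in\mathbb R^d\setminus\{0\}$ and $y\in\{-1,1\}$. We assume that its *margin curve* $\Gamma_S$ is positive. Hölder's inequality gives $\Gamma_S\le1$. It also gives, for $t_0\le t_1$ and $t=(1-\theta)t_0+\theta t_1$ with $\theta\in[0,1]$,

$$\|x\|_{1/t_0}\le\|x\|_{1/t_1}\le d^{\,t_1-t_0}\|x\|_{1/t_0},\qquad \|x\|_{1/t}\le\|x\|_{1/t_0}^{1-\theta}\|x\|_{1/t_1}^{\theta}.\tag{1}$$

A distribution $D$ over labeled examples has $L_qL_p$ margin at least $\gamma$ if it is concentrated on a data set with $\Gamma_S(t)\ge\gamma$. An *$L_qL_p$ SVM* returns any weight vector maximizing the $L_qL_p$ margin on its sample. We use the following distribution-free case of Theorems 2 and 3 in Balcan and Berlind (2014).

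**Theorem 1** (Balcan & Berlind). *Let $1<p<\infty$, $\gamma>0$ and $n\ge2$. With probability at least $1-\delta$ over $n$ examples from $D$, every $w$ with $L_qL_p$ margin at least $\gamma$ on the sample has*

$$\mathrm{err}_D(w)\le\frac{C_p}{n}\Big(\gamma^{-\max(2,q)}\log^2n+\log\frac n\delta\Big),$$

*where $C_p$ depends only on $p$ and is bounded on compact subsets of $(1,\infty)$.*

### 2.1 Kernel Margins

A kernel $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ is given by a map $\Phi$ from $\mathbb R^d\setminus\{0\}$ to the nonzero vectors of a real Hilbert space. The margin of $S$ under $K$ is

$$\kappa_K(S)=\sup_{\|f\|=1}\ \inf_{(x,y)\in S}\frac{y\langle f,\Phi(x)\rangle}{\|\Phi(x)\|}.$$

Run on the normalized features, Perceptron makes at most $\kappa_K(S)^{-2}$ mistakes on any sequence from $S$.

## 3 MARGIN CURVES

This section characterizes margin curves. The necessary condition comes from averaging two separators. The converse comes from writing a curve as an envelope of tent functions.

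**Definition.** A function $g:[0,1]\to[0,\infty)$ is *admissible* if it is 1-Lipschitz and, for all $t_0<t<t_1$,

$$\frac{g(t_1)-g(t)}{t_1-t}\ \ge\ \frac{g(t)-g(t_0)}{t-t_0}-1.\tag{2}$$

**Lemma 1.** *If $t_0<t_1$, $0<\theta<1$ and $t=(1-\theta)t_0+\theta t_1$, then*

$$\Gamma_S(t)\ge\Gamma_S(t_0)^{1-\theta}\,\Gamma_S(t_1)^{\theta}\,d^{-\theta(1-\theta)(t_1-t_0)}.$$

*Proof.* Let $w_0$ and $w_1$ be optimal at $t_0$ and $t_1$, each of unit length in the corresponding dual norm. By (1), $\|w_0\|_q\le1$ and $\|w_1\|_q\le d^{\,t_1-t}$. Hence $w=(1-\theta)w_0+\theta d^{\,t-t_1}w_1$ has $\|w\|_q\le1$. For $(x,y)\in S$, the weighted AM–GM inequality and (1) give

$$\begin{aligned}y(w\cdot x)&\ge(1-\theta)\Gamma_S(t_0)\|x\|_{1/t_0}+\theta d^{\,t-t_1}\Gamma_S(t_1)\|x\|_{1/t_1}\\&\ge\Gamma_S(t_0)^{1-\theta}\Gamma_S(t_1)^\theta d^{-\theta(t_1-t)}\|x\|_p.\end{aligned}$$

Finally, $t_1-t=(1-\theta)(t_1-t_0)$. □

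**Lemma 2.** *If $g$ is admissible, then for each $\tau\in[0,1]$ there is $a_\tau\in[0,1]$ such that the tent*

$$T_\tau(t)=g(\tau)+a_\tau(t-\tau)-(t-\tau)_+$$

*satisfies $T_\tau\le g$ on $[0,1]$.*

*Proof.* Let $a_\tau$ be the supremum of $0$ and the slopes $(g(\tau)-g(t))/(\tau-t)$ for $t<\tau$. Then $a_\tau\le1$, and the claim holds for $t\le\tau$. For $t>\tau$, the slope $(g(t)-g(\tau))/(t-\tau)$ is at least $a_\tau-1$. This follows from (2) when $a_\tau>0$ and from the Lipschitz condition when $a_\tau=0$. □

It remains to realize each tent by a pair of examples.

**Theorem 2.** *Every data set in $\mathbb R^d$ has $\Gamma_S=d^{-g}$ for an admissible $g$. Conversely, for every admissible $g$ there is a data set in $\mathbb R^d$ with*

$$\tfrac16\,d^{-g(t)}\le\Gamma_S(t)\le6\,d^{-g(t)}\qquad\text{for all }t\in[0,1].$$

*Proof.* Let $g=-\log_d\Gamma_S\ge0$. When $t$ increases by $s$, the norm $\|x\|_p$ is multiplied by a factor in $[1,d^s]$, and $\|w\|_q$ by a factor in $[d^{-s},1]$. So $g$ is 1-Lipschitz. Taking logarithms in Lemma 1 and dividing by $\theta(1-\theta)(t_1-t_0)$ gives (2).

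For the converse, let $\mathbf 1$ be the indicator of the first $d'=\lceil d/2\rceil$ coordinates, and set

$$u_\tau=e_1+d^{-\tau}\mathbf 1,\qquad w_t=e_1+(d')^{t-1}\mathbf 1.$$

Then

$$\|w_t\|_q\le2,\qquad w_t\cdot u_\tau\ge1+d^{-\tau}(d')^t\ge\|u_\tau\|_p.\tag{3}$$

Let $v_\tau$ be supported on $m$ of the remaining coordinates, where $d^{a_\tau}/3\le m\le d^{a_\tau}$, with all nonzero entries of absolute value $d^{\,g(\tau)-a_\tau\tau}$. The choice $m=\lceil d^{a_\tau}/3\rceil$ always fits. We have

$$\frac12\le\frac{\|u_\tau\|_p}{d^{(t-\tau)_+}}\le2,\qquad\frac13\le\frac{\|v_\tau\|_p}{d^{\,g(\tau)+a_\tau(t-\tau)}}\le1,$$

and therefore

$$\tfrac16\,d^{\,T_\tau(t)}\le\frac{\|v_\tau\|_p}{\|u_\tau\|_p}\le2\,d^{\,T_\tau(t)}.\tag{4}$$

Let $S$ consist of the points $u_\tau\pm v_\tau$ for $\tau\in[0,1]$, all labeled $+1$. Since $w_t\cdot v_\tau=0$, Lemma 2 together with (3) and (4) shows that the margin of $w_t$ on each point is at least

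$$\frac{\|u_\tau\|_p}{2(\|u_\tau\|_p+\|v_\tau\|_p)}\ge\frac1{2(1+2d^{\,g(t)})}\ge\tfrac16\,d^{-g(t)}.\tag{5}$$

For the upper bound take $\tau=t$. If $\|w\|_q=1$, one of the two numbers $w\cdot(u_t\pm v_t)$ is at most $\|u_t\|_p$. Both points have norm at least $\|v_t\|_p$. Since $T_t(t)=g(t)$, (4) gives $\Gamma_S(t)\le6d^{-g(t)}$. □

### 3.1 Examples

**Example 1. The deepest valley.** Suppose a data set has constant $L_1L_\infty$ margin and constant $L_\infty L_1$ margin, possibly with different separators. Comparing norms guarantees a Euclidean margin of order only $d^{-1/2}$. Lemma 1 gives

$$\Gamma_S(1/2)\ge\sqrt{\Gamma_S(0)\Gamma_S(1)}\;d^{-1/4}.$$

The admissible function $g(t)=\frac12\min(t,1-t)$ shows that the exponent $1/4$ is sharp.

**Example 2. Many peaks.** Let $g$ be a zigzag with slopes $\pm\frac12$ whose zeros are $4\ln72/\ln d$ apart. The resulting margin is at least $1/6$ at the zeros and at most $1/12$ midway between them. Thus a margin curve can rise and fall by a factor of two $\Omega(\log d)$ times. The Lipschitz condition allows only $O(\log d)$ such oscillations.

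**Example 3. A narrow peak.** Any fixed grid of $k$ values of $t$ misses some $t^*$ by at least $1/(2k)$. With $g(t)=|t-t^*|$, the margin at $t^*$ is at least $1/6$, while every margin on the grid is at most $6d^{-1/(2k)}$. A grid that always comes within a constant factor of the best margin therefore needs $\Omega(\log d)$ points.

## 4 ERROR CURVES

A small margin weakens a guarantee, but it need not make an algorithm fail. Here we show that the $L_qL_p$ SVM can fail in the valleys of the margin curve, wherever we choose to put them.

**Theorem 3.** *Let $P\subseteq[0,1]$ be nonempty, let $0<\eta\le1$, and let $d$ be sufficiently large in terms of $\eta$. There is a distribution $D$ with the following properties.*

*(a) If $1/p\in P$, then $D$ has $L_qL_p$ margin at least $1/6$.*

*(b) If $\mathrm{dist}(1/p,P)\ge\eta$ and $12/\eta\le n\le d^{\eta/16}$, then with probability at least $0.9$ over $n$ examples, every $L_qL_p$ SVM solution has error at least $\eta/16$.*

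In case (a), for $1<p<\infty$, Theorem 1 shows that the SVM learns from a number of examples independent of $d$.

*Proof.* Use the vectors from the proof of Theorem 2 with $g=\frac12\mathrm{dist}(\cdot,P)$ and $a_\tau=\frac12$. Then $T_\tau(t)=g(\tau)-|t-\tau|/2$, so

$$g(t)-|t-\tau|\le T_\tau(t)\le g(t).\tag{6}$$

Put $k=\lfloor d^{\eta/8}\rfloor$ and $m=k\lceil\sqrt d/(3k)\rceil\in[\sqrt d/3,\sqrt d]$. Give all the $v_\tau$ the same $m$ coordinates, divided into $k$ equal blocks. For $\sigma\in\{-1,1\}^k$, let $v_{\tau,\sigma}$ be the version of $v_\tau$ with sign $\sigma_b$ on block $b$. To sample from $D$, draw $\tau\in[0,1]$, $\sigma$ and $y$ independently and uniformly, and return $x=y(u_\tau+v_{\tau,\sigma})$ with label $y$. Part (a) follows from (5).

For (b), call $\tau$ *bad* if $|\tau-t|\le\eta/4$. This has probability at least $\eta/4$. By (4) and (6), a bad $\tau$ satisfies

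$$\|u_\tau\|_p\le\zeta\|v_\tau\|_p,\qquad\text{where }\zeta=6d^{-\eta/4}.$$

Let $\sigma^1,\dots,\sigma^n$ be the sign vectors in the sample, and let $s=\sum_i\sigma^i$. By Hoeffding's inequality, $s\cdot\sigma^i\ge k/2$ for all $i$, except with probability $ne^{-k/(8n)}=o(1)$. The sample contains a bad $\tau$ except with probability $e^{-3}$. Assume both events hold.

Let $w'$ equal $m^{t-1}s_b/n$ on block $b$ and zero outside the blocks. Then $\|w'\|_q\le1$, and $w'\cdot v_{\tau,\sigma^i}\ge\|v_\tau\|_p/(2n)$. By (3), the vector $w_t+w'$ has margin at least $1/(6n)$ on the sample. So does any SVM solution $\hat w$, which we scale to have $\|\hat w\|_q=1$.

Let $c_b$ be $m^{-t}$ times the sum of the entries of $\hat w$ in block $b$. Every example with bad $\tau$ satisfies

$$\left|\frac{y(\hat w\cdot x)}{\|v_\tau\|_p}-c\cdot\sigma\right|\le\zeta.\tag{7}$$

Applying (7) to a bad training example gives $\|c\|_1\ge1/(6n)-\zeta$. Since $6n(k+1)\zeta\le72d^{-\eta/16}<1$, some block has $|c_b|>\zeta$. For a fresh $\sigma$, with probability at least $1/4$ the term $c_b\sigma_b$ is negative and the other terms of $c\cdot\sigma$ have a nonpositive sum. If $\tau$ is also bad, (7) shows that the example is misclassified. □

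## 5 ONE KERNEL FOR EVERY $p$

We now construct a single kernel that competes with every point of the margin curve. We first define features for one value of $p$, and then bound how fast they move as $p$ changes.

For $0<\varepsilon<1/2$, consider the probability density

$$\nu_\varepsilon(\xi)=\frac{\varepsilon(1+2\varepsilon)}{4\pi(\varepsilon^2+\xi^2)(1/4+\xi^2)}.$$

Write $\varepsilon=1/2-1/r$ and $\beta=r/2$. Partial fractions and the Fourier transform of the Cauchy density give

$$\int e^{i\xi s}\nu_\varepsilon(\xi)\,d\xi=\beta e^{-\varepsilon|s|}-(\beta-1)e^{-|s|/2},\qquad\int\xi^2\nu_\varepsilon(\xi)\,d\xi=\frac\varepsilon2.\tag{8}$$

Let $\mathcal G=L_2(\mathbb R;\mathbb C)^d$, regarded as a real Hilbert space. For $z\in\mathbb R^d$ define $\Lambda_\varepsilon(z)\in\mathcal G$ by

$$\Lambda_\varepsilon(z)_j(\xi)=\mathrm{sign}(z_j)\,|z_j|^{1/2+i\xi}\sqrt{\nu_\varepsilon(\xi)},$$

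taken to be zero when $z_j=0$. Thus $\|\Lambda_\varepsilon(z)\|^2=\|z\|_1$. We write $z^{[s]}$ for the vector with entries $\mathrm{sign}(z_j)|z_j|^s$.

**Lemma 3.** *Let $1<p<\infty$, $p\ne2$, $\varepsilon=|t-1/2|$ and $\gamma=\Gamma_S(t)$. There is a unit vector $f\in\mathcal G$ such that every $(x,y)\in S$ satisfies*

$$y\,\big\langle f,\ \Lambda_\varepsilon\big(x^{[p]}/\|x\|_p^p\big)\big\rangle\ge\gamma^{r/2}.$$

*Proof.* Note that $\varepsilon=1/2-1/r$. We first show that for all $z,z'\in\mathbb R^d$,

$$\Big|\langle\Lambda_\varepsilon(z),\Lambda_\varepsilon(z')\rangle-\beta\,z^{[1-1/r]}\cdot z'^{\,[1/r]}\Big|\le(\beta-1)\|z\|_1.\tag{9}$$

The expression inside the absolute value is a sum over coordinates, and each term is odd in $z_j$ and in $z'_j$. So it suffices to treat scalars $z,z'>0$. By (8), the inner product is then

$$\beta\min(z,z')^{1-1/r}\max(z,z')^{1/r}-(\beta-1)\min(z,z').$$

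If $z\le z'$, then (9) holds with equality. Otherwise put $u=(z'/z)^{1/r}\in(0,1)$. The expression inside the absolute value equals $z\psi(u)$, where

$$\psi(u)=\beta u^{r-1}-(\beta-1)u^r-\beta u.$$

We have $\psi'(1)=0$ and $\psi''(u)=\beta(r-1)(r-2)u^{r-3}(1-u)\ge0$. Hence $\psi$ decreases from $\psi(0)=0$ to $\psi(1)=1-\beta$, which proves (9).

Now let $w$ be an optimal separator, and normalize so that $\|w\|_q=\|x\|_p=1$.

If $p<2$, take $z=x^{[p]}$ and $z'=(w/\gamma)^{[q]}$. By (9), $y$ times the inner product is at least $\beta-(\beta-1)=1$. Since $\|\Lambda_\varepsilon(z')\|=\gamma^{-q/2}$, we obtain $f$ by normalizing $\Lambda_\varepsilon(z')$.

If $p>2$, take $z=\gamma^pw^{[q]}$ and $z'=x^{[p]}$. Now $y$ times the inner product is at least $\beta\gamma^p-(\beta-1)\gamma^p=\gamma^p$. Since $\|\Lambda_\varepsilon(z)\|=\gamma^{p/2}$, we obtain $f$ by normalizing $\Lambda_\varepsilon(z)$. □

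The density $\nu_\varepsilon$ degenerates at $p=2$, so we freeze $\varepsilon$ near that point. Let $\varepsilon_0=1/(4\ln d)$ and $\varepsilon(t)=\max(|t-1/2|,\varepsilon_0)$. Each $x\ne0$ then determines a path on the unit sphere of $\mathcal G$:

$$F_x(t)=\Lambda_{\varepsilon(t)}\big(x^{[p]}/\|x\|_p^p\big),\qquad 0<t<1,\quad p=1/t.$$

**Lemma 4.** *Every $x\ne0$ satisfies $\int_0^1t\,\|F_x'(t)\|^2\,dt\le\frac32\ln d$.*

*Proof.* Discard the zero coordinates of $x$. Define the probability vector $\mu_j(t)=|x_j|^{1/t}/\sum_i|x_i|^{1/t}$ and the scores $s_j=\partial_t\ln\mu_j$. They satisfy $\sum_j\mu_js_j=0$.

The path is continuous. Away from $t=1/2\pm\varepsilon_0$, its derivative is obtained by multiplying $F_x(t)_j(\xi)$ by

$$(\tfrac12+i\xi)s_j+\tfrac12\varepsilon'(t)\,\partial_\varepsilon\ln\nu_\varepsilon(\xi).$$

Differentiation in $\mathcal G$ is justified because the product is $O(1/(1+|\xi|))$, locally uniformly in $t$.

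Under $\nu_\varepsilon$, the variable $\partial_\varepsilon\ln\nu_\varepsilon$ has mean zero. It equals a constant minus $2\varepsilon/(\varepsilon^2+\xi^2)$, so it ranges over an interval of length $2/\varepsilon$ and has variance at most $1/\varepsilon^2$. When we expand $\|F_x'\|^2$, the cross term vanishes because $\sum_j\mu_js_j=0$. Using (8) and $\varepsilon<1/2$, we get

$$\|F_x'(t)\|^2\le\frac12\sum_j\mu_js_j^2+\frac{\varepsilon'(t)^2}{4\varepsilon(t)^2}.\tag{10}$$

Let $H(t)=-\sum_j\mu_j\ln\mu_j$. The quantity $\ln\mu_j+ts_j$ does not depend on $j$, so

$$H'(t)=-\sum_j\mu_js_j\ln\mu_j=t\sum_j\mu_js_j^2.$$

Since $0\le H\le\ln d$, the first term of (10) contributes at most $\frac12\ln d$ to the integral. For the second term, pair the points $t=1/2\pm\varepsilon$, whose weights sum to 1. Its contribution is

$$\int_{\varepsilon_0}^{1/2}\frac{d\varepsilon}{4\varepsilon^2}\le\frac1{4\varepsilon_0}=\ln d.\qquad\square$$

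Put $\lambda=\sqrt{\ln d}\ge1$. Let $\mathcal H$ be the Hilbert space of locally absolutely continuous paths $F:(0,1)\to\mathcal G$ with

$$\|F\|_{\mathcal H}^2=\int_0^1\Big(\lambda\|F(s)\|^2+\frac s\lambda\|F'(s)\|^2\Big)ds<\infty.$$

The next lemma is a weighted form of the standard one-dimensional Sobolev inequality. Its constant does not depend on $\lambda$.

**Lemma 5.** *For $F\in\mathcal H$ and $t=1/p\in(0,1)$, we have $\|F(t)\|^2\le\frac72\sqrt p\,\|F\|_{\mathcal H}^2$.*

*Proof.* Choose an interval $I\subseteq[t/2,1]$ of length $1/2$ that contains $t$. Comparing $\|F(t)\|^2$ with its average over $I$ gives

$$\|F(t)\|^2\le2\int_I\|F\|^2+2\int_I\|F\|\,\|F'\|.$$

At each $s\in I$, we have $2\|F\|\|F'\|\le s^{-1/2}\big(\lambda\|F\|^2+\frac s\lambda\|F'\|^2\big)$ and $s^{-1/2}\le\sqrt{2p}$. So the right side is at most $(2/\lambda+\sqrt{2p})\|F\|_{\mathcal H}^2$, and $2+\sqrt2<\frac72$. □

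We can now prove the main result.

**Theorem 4.** *Define*

$$K(x,x')=\langle F_x,F_{x'}\rangle_{\mathcal H}+\frac{x\cdot x'}{\|x\|_2\|x'\|_2}.$$

*This kernel depends only on $d$. For every data set $S$ in $\mathbb R^d$ and every $1<p<\infty$,*

$$\kappa_K(S)\ge\frac{\Gamma_S(1/p)^{\max(p,q)/2}}{4\,(p\ln d)^{1/4}}.$$

*Proof.* The feature map is $\Phi(x)=(F_x,\,x/\|x\|_2)$. By Lemma 4,

$$\|\Phi(x)\|^2\le\lambda+\frac{3\ln d}{2\lambda}+1\le\tfrac72\lambda.$$

Let $\gamma=\Gamma_S(t)$, and first suppose $|t-1/2|\ge\varepsilon_0$. Take $f$ from Lemma 3. The linear functional $F\mapsto\langle f,F(t)\rangle$ satisfies $y\langle f,F_x(t)\rangle\ge\gamma^{r/2}$ on $S$. By Lemma 5, its squared norm is at most $\frac72\sqrt p$. Hence $\kappa_K(S)\ge\gamma^{r/2}/(\frac72p^{1/4}\sqrt\lambda)$.

If $|t-1/2|<\varepsilon_0$, the Lipschitz condition gives $\Gamma_S(1/2)\ge e^{-1/4}\gamma$. Using only the second component of $\Phi$ yields $\kappa_K(S)\ge e^{-1/4}\gamma/\sqrt{7\lambda/2}$. This also implies the claim, because $\gamma\ge\gamma^{r/2}$. □

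Consequently, a single run of kernel Perceptron makes at most

$$\inf_{1<p<\infty}\ 16\sqrt{p\ln d}\ \,\Gamma_S(1/p)^{-\max(p,q)}$$

mistakes. For $p\le2$ this is within $O(\sqrt{\log d})$ of the best guarantee available to any learner that is told $p$, provided $d\ge\gamma^{-q}$. Indeed, $\lfloor\gamma^{-q}\rfloor$ basis vectors can be labeled arbitrarily with margin $\gamma$.

## 6 LOWER BOUNDS

We show that Theorem 4 cannot be improved. The hard examples contain many levels, each dominating the $L_p$ norm at a different $p$. A kernel must divide its unit length among these levels, which the next lemma quantifies.

**Lemma 6.** *Let $x(j,\sigma)$ be distinct nonzero points indexed by $j\in[N]^L$ and $\sigma\in\{-1,1\}^L$. For every kernel there are an index $i$, values of $j_l$ for all $l\ne i$, and $b\in\{-1,1\}^N$ with the following property. The points with these values, labeled by $\sigma_ib_{j_i}$, have kernel margin at most $(LN)^{-1/2}$.*

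*Proof.* Normalize the features to unit length, and let $G_l(j)=\mathbb E_\sigma[\sigma_l\Phi(x(j,\sigma))]$. Bessel's inequality gives $\sum_l\|G_l(j)\|^2\le1$. By averaging, we can fix $i$ and the values $j_l$ for $l\ne i$ so that $\frac1N\sum_{j_i}\|G_i(j)\|^2\le1/L$. For uniformly random $b$,

$$\mathbb E_b\Big\|\frac1N\sum_{j_i=1}^Nb_{j_i}G_i(j)\Big\|^2\le\frac1{LN}.$$

Fix a $b$ for which the squared norm is at most this bound. The vector inside the norm is the average of $y\Phi(x)$ over the chosen points, so its length is an upper bound on the margin. □

**Theorem 5.** *Let $J=[t_0,t_0+\Delta]$, with $\Delta>0$, be contained in $(0,1/2]$ or in $[1/2,1)$. Let $L,N$ be positive integers with $d\ge2N\cdot10^{L^2/\Delta}$. For every kernel $K$ on $\mathbb R^d$, there are $t=1/p\in J$ and a data set $S$ such that*

$$\Gamma_S(t)\ge\tfrac12N^{-1/r}\qquad\text{and}\qquad\kappa_K(S)\le(LN)^{-1/2}.$$

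*Proof.* Put $h=\Delta/L$ and $R=\lceil9^{1/h}\rceil\le10^{1/h}$. For $l\in[L]$, put

$$t_l=t_0+lh,\qquad A_l=R^{-t_0l-hl^2/2}.$$

Level $l$ consists of $N$ blocks of $R^l$ coordinates, and all blocks are disjoint. This uses at most $2NR^L\le d$ coordinates. To *fill* a block of level $l$ means to set all its entries to $A_l$, or all of them to $-A_l$. The $L_{1/t_i}$ norm of a filled block is

$$A_lR^{\,lt_i}=R^{\,hi^2/2}\,R^{-h(l-i)^2/2}\le3^{-|l-i|}A_iR^{\,it_i}.$$

Suppose $x$ has the same number of filled blocks at every level and is zero elsewhere. Since $\sum_l3^{-|l-i|}\le2$, its $L_{1/t_i}$ norm is at most twice that of its level $i$ part.

If $J\subseteq[1/2,1)$, let $x(j,\sigma)$ fill block $j_l$ of each level $l$ with sign $\sigma_l$. Take $i$, $b$ and $S$ from Lemma 6, and set $t=t_i$. Let $w$ equal $b_a$ on the $a$-th block of level $i$, for $a\in[N]$, and zero elsewhere. Its margin is at least

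$$\frac{A_iR^i}{(NR^i)^{1/q}\cdot2A_iR^{i/p}}=\tfrac12N^{-1/q}.$$

If $J\subseteq(0,1/2]$, fill all $LN$ blocks, each with its own sign. Apply Lemma 6 with the parameters $(LN,1)$ in place of $(L,N)$. It gives a block, say at level $i$, whose sign defines a labeling with kernel margin at most $(LN)^{-1/2}$. At $t=t_i$, the indicator of that block has margin at least

$$\frac{A_iR^i}{R^{i/q}\cdot2A_i(NR^i)^{1/p}}=\tfrac12N^{-1/p}.\qquad\square$$

For large $d$ and any $N\le\sqrt d/2$, we may take $L=\lfloor\sqrt{(\Delta/2)\log_{10}d}\rfloor$. This gives

$$\kappa_K(S)\le C_J\,\frac{\Gamma_S(1/p)^{r/2}}{(\ln d)^{1/4}}.$$

So Theorem 4 is tight in the margin and the dimension simultaneously, up to a constant depending only on $J$. The same examples also constrain learners that do not use kernels.

**Theorem 6.** *Fix $J$ as in Theorem 5 and $0<\gamma\le1/2$. Suppose the learner knows only that $D$ has $L_qL_p$ margin at least $\gamma$ for some $p$ with $1/p\in J$. As $d\to\infty$, the number of examples needed to reach error $1/8$ with probability $0.9$ is $\Theta(\log\log d)$.*

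*Proof.* For the upper bound, choose $O(\log d)$ points of $J$ such that every point of $J$ is within $1/\ln d$ of one of them. Run the SVM at each and return the solution with the largest margin. By the Lipschitz condition, this margin is at least $\gamma/e$. Theorem 1 and a union bound over the grid give error $O((\log^2n+\log\log d)/n)$ with probability $0.9$.

For the lower bound, use the points of Theorem 5 with $N=1$ and $L=\Theta(\sqrt{\log d})$. For each $i$, labeling them by $\sigma_i$ has margin at least $1/2$ at $t_i$. Let $s=\lfloor\log_2L\rfloor$. Choose $\sigma^1,\dots,\sigma^s$ so that the $L$ vectors $(\sigma^1_i,\dots,\sigma^s_i)$ include all of $\{-1,1\}^s$. Every labeling of the corresponding $s$ points then satisfies the assumption.

Put the uniform distribution on these points and label them at random. A learner with at most $s/2$ examples has expected error at least $1/4$. The required guarantee would make its expected error at most $1/8+1/10<1/4$. □

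## 7 DISCUSSION

The price of an unknown $p$ depends on the method. A fixed grid search needs $\Theta(\log d)$ values of $p$. A single kernel loses a factor of $\Theta(\sqrt{\log d})$ in the squared margin. An unrestricted learner needs $\Theta(\log\log d)$ examples at constant margin and accuracy. In each case the dimension appears, although it is absent from the corresponding guarantee for any one fixed $p\in(1,\infty)$.

Two questions remain open. Theorem 3 prescribes where the SVM succeeds and where it fails, but it does not characterize all possible curves of sample complexity. Theorem 4 uses only the margin, whereas Balcan and Berlind (2014) obtain sharper bounds when the data matrix has small $L_{2,p}$ norm. We do not know how much of that improvement a kernel independent of $p$ can retain.

## References

A. Andoni, J. Błasiok, and A. Filtser. Communication complexity of inner product in symmetric normed spaces. arXiv:2211.13473, 2022.

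Y. Ashlagi, R. Livni, S. Moran, and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

M.-F. Balcan and C. Berlind. A new perspective on learning linear separators with large $L_qL_p$ margins. In *AISTATS*, 2014.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

A. Cutkosky. Combining online learning guarantees. In *COLT*, 2019.

J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51, 2003.

D. J. Foster, S. Kale, M. Mohri, and K. Sridharan. Parameter-free online learning via model selection. In *NIPS*, 2017.

A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.

L. Gurvits. A note on a scale-sensitive dimension of linear bounded functionals in Banach spaces. *Theoretical Computer Science*, 261, 2001.

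M. Hein and O. Bousquet. Hilbertian metrics and positive definite kernels on probability measures. In *AISTATS*, 2005.

G. Ivanov, A. Jung, and M. Naszódi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.

J. Kivinen, M. K. Warmuth, and P. Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence*, 97, 1997.

M. Kloft and G. Blanchard. On the convergence rate of $\ell_p$-norm multiple kernel learning. *Journal of Machine Learning Research*, 13, 2012.

P. K. Kothari and R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782, 2019.

S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Annals of Probability*, 32, 2004.

G. Pisier. Complex interpolation between Hilbert, Banach and operator spaces. *Memoirs of the American Mathematical Society*, 208, 2010.

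D. Štefankovič, S. Vempala, and E. Vigoda. Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*, 56, 2009.

A. Vedaldi and A. Zisserman. Efficient additive kernels via explicit feature maps. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 34, 2012.
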